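# Divergence by penalization in Nonparametric Instrumental Regression: exact exponents in the Normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Tikhonov estimation of an instrumental regression with a Sobolev penalty of order $s$, not a half-integer, when the regression function has infinite penalty. The regressor and the instrument are uniform on $[0,1]$ and have a Normal copula with correlation $\rho\neq0$. For every square integrable regression function, the regularized solution has the same upper growth exponent in $L^1$ as in the penalty norm. On a Sobolev ball of any order $p<s$, its worst $L^2$ error grows as an explicit power of $1/\alpha$, where $\alpha$ is the regularization parameter. For functions with a power singularity at an endpoint, the divergence persists with estimated conditional expectations if $\alpha$ is at least of the order of their squared error. An additional $L^2$ penalty of weight $\alpha^\vartheta$ restores convergence for all regression functions if $0<\vartheta<\log(1/|\rho|)/\{\log(1/|\rho|)+2s\}$, and fails above this value. We also find the exact divergence exponent, as a harmonic measure, for a family of bounded densities.

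*Keywords:* Instrumental variable, Tikhonov regularization, Oversmoothing penalty, Normal copula, Harmonic measure

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

Consider a response $Y$, an endogenous regressor $Z$ and an instrument $W$ such that
$$Y=\varphi(Z)+U,\qquad \mathbb E(U|W)=0,\qquad Z,W\in[0,1].$$
Put $r=\mathbb E(Y|W=\cdot)f_W$ and $Tg=\mathbb E(g(Z)|W=\cdot)f_W$, so that $T\varphi=r$. Florens, Johannes, and Van Bellegem (2011), henceforth FJV, estimate $\varphi$ by
$$\hat\varphi_\alpha=\arg\min_{g\in H^s}\{\|\hat Tg-\hat r\|^2+\alpha\|g\|_s^2\},\tag{1.1}$$
where $\|\cdot\|$ is the norm of $L^2[0,1]$ and $\|\cdot\|_s$ is a Sobolev norm. See also Gagliardini and Scaillet (2012). We write $\varphi_\alpha$ for the minimizer computed from the true $r$ and $T$.

Two side remarks of FJV lead to our question. The first, which they attribute to Locker and Prenter (1980), is that $\varphi_\alpha$ is unbounded as $\alpha\to0$ when no solution lies in $H^s$. The second is that in the Normal model $T$ is not *adapted* to the Sobolev spaces, which means that no equivalence $\|Tg\|\asymp\|g\|_{-a}$ holds.

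For an adapted operator, the divergence is confined to the penalty norm. Natterer (1984) proved that the $L^2$ error is then $O(\alpha^{p/(2a+2s)})$ for $\varphi\in H^p$, $p<s$. Hofmann and Mathé (2018) and Miller and Hohage (2022) extended this to nonlinear operators and to Banach spaces. Hofmann and Plato (2020) obtained convergence without any smoothness of the solution. In instrumental regression, Meunier, Li, Christensen, and Gretton (2024) assume a solution of finite penalty. Baquet and Van Bever (2026) remove that assumption and allow severe ill-posedness. All these results on solutions of infinite penalty rest on a two-sided link between the operator and the penalty.

We therefore ask: *in the Normal model, how much of the divergence of the penalty norm is visible in the estimation error, and what is needed to stop it?* The answer has three parts.

**(A)** On the scale of powers of $\alpha$, all of it is visible, for every $\varphi\in L^2$. We compute the exponent on Sobolev balls and for individual functions. It is positive as soon as the order of the ball is below $s$. For $s>1/2$ it is positive for the linear Normal model itself.

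**(B)** An $L^2$ term in the penalty stops the divergence only if its weight is far larger than $\alpha$. We find the critical power of $\alpha$.

**(C)** Divergence at a power rate also occurs for densities that are bounded above and below and have any prescribed finite number of derivatives.

Seidman (1980) constructed examples of nonconvergence for least squares projection methods. Here the operator is a standard one, the method is Tikhonov regularization, and the exponents are exact. The proofs borrow three classical ideas: the divergence of Gram–Charlier series for functions with heavy tails (Cramér (1926)), the use of harmonic majorants to exclude overconvergence (Walsh (1946)), and the concentration of weighted polynomials on a bounded interval (Mhaskar and Saff (1985)).

Sections 2, 3 and 4 treat the three parts in turn. The proofs are in the appendix.

## 2 Divergence rate of the penalized estimator in the Normal model

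### 2.1 The penalty and the model

The spaces $H^u$, $u\ge0$, are either the ordinary Sobolev spaces $W^{u,2}(0,1)$ or those of FJV, defined by
$$\|g\|_u^2=\sum_{k\ge1}k^{2u}\langle g,e_k\rangle^2,\qquad e_k(z)=\sqrt2\sin[\pi z(k-1/2)].$$
The penalty may be any equivalent Hilbert norm on $H^s$. **Throughout, $s>0$ and $s-1/2$ is not an integer.**

**Assumption 2.1 (Normal model).** *$Z=\Phi(X)$ and $W=\Phi(V)$, where $\Phi$ is the standard Normal distribution function and $(X,V)$ is standard bivariate Normal with correlation $\rho$, $0<|\rho|<1$.*

The Normal pair is thus carried to the unit square by its marginal distribution functions, and the derivatives in the penalty are taken in $z$. The operator $T$ has eigenvalues $\rho^j$, $j\geq 0$, and its eigenfunctions are the Hermite polynomials in $\Phi^{-1}(z)$. In particular, $\varphi$ is identified.

Put $\ell=\log(1/|\rho|)$ and, for $u\ge0$,
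$$\omega_u=\sqrt{u^2+u\coth2\ell+1/4},\qquad \Lambda_u=\operatorname{arcosh}(\cosh2\ell+2u\sinh2\ell).$$
The exponent that governs our results is
$$\kappa_p=\frac1{\Lambda_s}\operatorname{artanh}\frac{s-p}{\omega_s},\qquad 0\le p<s.\tag{2.1}$$
It lies in $(0,1/2)$ by Lemma A.2. We also use the normalized criterion
$$N_\alpha(g)=\{\|g\|_s^2+\alpha^{-1}\|T(g-\varphi)\|^2\}^{1/2},\qquad N(\alpha)=\min_gN_\alpha(g)=N_\alpha(\varphi_\alpha).$$

### 2.2 Divergence with known conditional expectation

The first theorem places no restriction on the regression function.

**Theorem 2.1.** *Under Assumption 2.1, for every $\varphi\in L^2[0,1]$, the number*
$$\limsup_{\alpha\to0}\frac{\log(1+\|\varphi_\alpha\|_*)}{\log(1/\alpha)}$$
*is the same whether $\|\cdot\|_*$ is the norm of $L^1$, of $L^2$ or of $H^s$. It is at most $\kappa_0$.*

To pass to estimators, we need a statement that also covers approximate minimizers.

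**Definition 2.1.** *The penalization diverges at $\varphi$ with exponent $\kappa>0$ if $N(\alpha)=\alpha^{-\kappa+o(1)}$ and if, for all sequences $\alpha_n\to0$ and $g_n\in H^s$,*
$$N_{\alpha_n}(g_n)\le\alpha_n^{-\kappa+o(1)}\quad\text{implies}\quad\|g_n\|_{L^1}=\alpha_n^{-\kappa+o(1)}.$$

In that case both $\|\varphi_\alpha-\varphi\|$ and $\|\varphi_\alpha\|_s$ equal $\alpha^{-\kappa+o(1)}$. The property is unchanged when an element of $H^s$ is added to $\varphi$.

**Theorem 2.2.** *Let Assumption 2.1 hold.*

*(a) For every $0\le p<s$,*
$$\sup_{\|\varphi\|_p\le1}\|\varphi_\alpha-\varphi\|=\alpha^{-\kappa_p+o(1)}\qquad(\alpha\to0).$$

*(b) Let $-1/2<\gamma<s-1/2$ and $\nu\in\mathbb R$, with $\nu\ne0$ if $\gamma$ is an integer. Suppose that $\varphi\in L^2[0,1]$ satisfies, as $z\to0$,*
$$\frac{\varphi(z)}{z^\gamma(\log 1/z)^\nu}\to C_0,\qquad\frac{\varphi(1-z)}{z^\gamma(\log 1/z)^\nu}\to C_1,\qquad (C_0,C_1)\in\mathbb R^2\setminus\{0\}.\tag{2.2}$$
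*Then the penalization diverges at $\varphi$ with exponent $\kappa_{\gamma+1/2}$.*

**Remark 2.1. (i)** If $\varphi\in H^s$, then $\varphi_\alpha\to\varphi$ by the standard theory. The threshold for convergence on all of $H^p$ is therefore exactly $p=s$. For an adapted operator it is $p=0$.

**(ii)** For fixed $p$ and $\rho$, $\kappa_p\to1/2$ as $s\to\infty$. This is the largest conceivable exponent, since $\alpha\|\varphi_\alpha\|_s^2\le\|r\|^2$.

**(iii)** One may impose a bound $\|g\|_s\le R$ instead of a penalty, as in Newey and Powell (2003). The constrained population minimizer is the $\varphi_\alpha$ with $\|\varphi_\alpha\|_s=R$. Under (2.2), its distance to $\varphi$ is thus $R^{1+o(1)}$ as $R\to\infty$. Relaxing a misspecified bound makes the error almost as large as the bound.

### 2.3 Divergence with estimated conditional expectation

**Theorem 2.3.** *Let $T$ be bounded, and suppose that the penalization diverges at $\varphi$ with exponent $\kappa\in(0,1/2)$. Let $\hat\alpha>0$ be a possibly data-driven parameter such that $\hat\alpha\to0$ in probability and*
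$$\|\hat T-T\|^2=O_P(\hat\alpha),\qquad\|\hat r-r\|^2=O_P(\hat\alpha^{1-2\kappa}).\tag{2.3}$$
*Then the estimator (1.1) satisfies $\|\hat\varphi_{\hat\alpha}-\varphi\|=\hat\alpha^{-\kappa+o_P(1)}$.*

**Remark 2.2. (i)** Suppose that $\delta^2=\mathbb E\|\hat r-r\|^2+\mathbb E\|\hat T-T\|^2\to0$. By Markov's inequality, (2.3) holds whenever $\hat\alpha\ge c\delta^2$. This covers the parameter choices in Theorems 3.3 and 4.1 of FJV, whatever estimators of $r$ and $T$ are used. Those theorems assume a solution in $H^s$ and are not contradicted.

**(ii)** The theorem makes no claim about parameters too small for (2.3).

### 2.4 Examples

**Example 2.1 (Linear Normal model).** Let $(Y,X,V)$ be jointly Normal with $Y=X+U$, so that $\varphi=\Phi^{-1}$. This is an eigenfunction of $T^\star T$, and it satisfies the source condition with every exponent. With an $L^2$ penalty, Theorem 2.2 of FJV gives, under its moment condition, an error $O_P(\delta^{2/3})$.

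However, (2.2) holds with $\gamma=0$ and $\nu=1/2$. With a penalty of order $s>1/2$ and $\alpha\asymp\delta^2$, the error is $\delta^{-2\kappa_{1/2}+o_P(1)}$. For $\rho=1/2$, we have $\kappa_{1/2}\approx0.137$ if $s=1$ and $\kappa_{1/2}\approx0.228$ if $s=2$.

**Example 2.2 (Constant elasticity).** Let $\varphi(z)=\sqrt z$ and use the ordinary $H^2$ norm. After subtracting a smooth function, (2.2) holds with $\gamma=1/2$ and $\nu=0$. For $\rho=1/2$, the penalization diverges with exponent $\kappa_1\approx0.140$, although $\varphi$ is bounded, increasing and concave.

## 3 Recovering consistency by a heavier $L^2$ penalty

We now give the $L^2$ norm its own weight:
$$\hat\varphi_{\alpha,\mu}=\arg\min_{g\in H^s}\{\|\hat Tg-\hat r\|^2+\alpha\|g\|_s^2+\mu\|g\|^2\}.\tag{3.1}$$
Let $\varphi_{\alpha,\mu}$ be the minimizer computed from $r$ and $T$, and put
$$\vartheta^*=\frac{\ell}{\ell+2s}.$$

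**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\alpha_n>0$ and $\mu_n\ge0$ be deterministic sequences tending to zero.*

*(a) Suppose that $\mu_n\ge\alpha_n^\vartheta$ for some $0<\vartheta<\vartheta^*$, and that $\|\hat r-r\|^2+\|\hat T-T\|^2=o_P(\mu_n)$. Then $\|\hat\varphi_{\alpha_n,\mu_n}-\varphi\|\to0$ in probability, for every $\varphi\in L^2[0,1]$.*

*(b) Suppose that $\mu_n\le\alpha_n^\vartheta$ for some $\vartheta>\vartheta^*$. Then there are $\varepsilon>0$ and $\varphi\in L^2[0,1]$ with $\limsup_n\alpha_n^{\varepsilon}\|\varphi_{\alpha_n,\mu_n}-\varphi\|=\infty$.*

**Remark 3.1. (i)** A Sobolev norm already contains an $L^2$ term, but with $\vartheta=1$, which is always on the wrong side. For $\rho=1/2$ and $s=1$, the threshold is $\vartheta^*\approx0.257$.

**(ii)** The weight of the derivatives should therefore be below $\mu^{1+2s/\ell}$ by a power of $\mu$. This restriction becomes more severe as the instrument becomes stronger.

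## 4 The effect of the penalty when the density is bounded

The Normal copula density is unbounded at two corners of the square. To see that divergence at a power rate does not need this, consider
$$f_{ZW}(z,w)=1-\tau+\tau\lambda(w)z^{\lambda(w)-1},\qquad\lambda(w)=\lambda_1+(\lambda_2-\lambda_1)w,\tag{4.1}$$
with $0<\tau\le1$ and $1\le\lambda_1<\lambda_2$. If $\tau<1$ and $\lambda_1>n+1$, this density is bounded away from zero and is of class $C^n$ on the closed square.

Put $E=[\lambda_1,\lambda_2]$ and $D_u=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>1/2-u\}$. Let $\varpi_u$ be the harmonic measure of $E$ in $D_u\setminus E$. It is the bounded harmonic function with boundary values $1$ on $E$ and $0$ on $\partial D_u$.

**Theorem 4.1.** *Under (4.1), $T$ is injective. Let $\gamma\in(-1/2,s-1/2)$ be a noninteger, and let $\chi$ be a smooth function equal to $1$ near $0$ and to $0$ on $[1/2,1]$. Then the penalization diverges at every $\varphi\in\chi(z)z^\gamma+H^s$ with exponent $\frac12\varpi_s(-\gamma)\in(0,1/2)$.*

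**Remark 4.1. (i)** Theorem 2.3 applies to this model as well.

**(ii)** Formula (2.1) has the same form. The number $2\kappa_p$ is the harmonic measure in $D_s$, at the point $1/2-p$, of the disc $|\lambda-1|\le\rho^2|\lambda|$. In both models the set is bounded, so its harmonic measure vanishes at infinity. The proof of Theorem 4.1 shows how this makes the weak and the strong norms grow at the same speed.

## 5 Discussion

Under a two-sided link condition, a penalty of too high an order is harmless. In the Normal model on the unit square, any excess of the order over the smoothness makes the worst error grow as a power of $1/\alpha$. The exponent is the same for all equivalent forms of the penalty. A separately tuned $L^2$ term removes the divergence, and Theorem 3.1 says how heavy it must be.

Our rates are exact up to factors $\alpha^{o(1)}$. We do not decide convergence for a function $\varphi\notin H^s$ whose exponent in Theorem 2.1 is zero. We also leave open the critical case $\vartheta=\vartheta^*$ and half-integer orders $s$.

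## A Proofs

The symbol $\lesssim$ denotes an inequality up to a constant, and $c$ denotes a positive constant that may change. Put $m=\lceil s\rceil$, $d(z)=\min(z,1-z)$ and $x=\Phi^{-1}(z)$. Then
$$d\le e^{-x^2/2},\qquad d\sim e^{-x^2/2}/(\sqrt{2\pi}\,|x|)\quad(|x|\to\infty).\tag{A.1}$$

With $\chi$ as in Theorem 4.1, let $\psi_l^-(z)=\chi(z)z^l$ and $\psi_l^+(z)=\psi_l^-(1-z)$. For $g\in H^u$, let
$$P_ug=\sum_{0\le l<u-1/2}(a_l^-\psi_l^-+a_l^+\psi_l^+)$$
be the combination that has the same derivatives of order $l<u-1/2$ as $g$ at both endpoints. We write $P=P_s$ and $g^\circ=g-Pg$.

**Lemma A.1.** *(a) If $u-1/2\notin\mathbb Z$, then $|a_l^\pm|+\|(g-P_ug)/d^u\|\lesssim\|g\|_u$. Moreover $\|P_ug\|_v\lesssim\max|a_l^\pm|$ for every $v\ge0$.*

*(b) If $u\le m$, $b>u-1/2$, $g\in C^m(0,1)$ and $|g^{(i)}|\le d^{\,b-i}$ for $i\le m$, then $\|g\|_u\lesssim1$.*

*(c) If $g(z)=f(x)e^{-(s-1/2)x^2/2}$ with $f\in C^m(\mathbb R)$, then*
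$$\|g\|_s\lesssim\sum_{i\le m}\|(1+|x|)^{m+4}f^{(i)}\|_{L^2(\mathbb R)}.$$

*Proof.* (a) For $W^{u,2}$ this is the trace theorem together with Hardy's inequality. The latter states that $\|g/d^u\|\lesssim\|g\|_u$ when $u-1/2\notin\mathbb Z$ and all traces of $g$ vanish (Grisvard (1985), Theorem 1.4.4.4 and Corollary 1.5.1.6).

An element of the FJV space is the restriction of a $4$-periodic Sobolev function that is odd about $0$ and even about $1$. So it lies in $W^{u,2}$, and $P_ug$ involves only $\psi_l^-$ with $l$ odd and $\psi_l^+$ with $l$ even. These have smooth extensions with the same symmetries, and hence belong to every $H^v$.

(b) Both families satisfy the interpolation inequality
$$\|g\|_u\lesssim\|g\|^{1-u/v}\|g\|_v^{u/v},\qquad u\le v,\tag{A.2}$$
and $\|g\|_m\asymp\|g^{(m)}\|$ for compactly supported $g$. Take a smooth partition of unity $(\chi_n)_{n\ge1}$ on $(0,1)$ with $d\asymp2^{-n}$ on the support of $\chi_n$ and $|\chi_n^{(i)}|\lesssim2^{ni}$. Then (A.2) gives $\|\chi_ng\|_u\lesssim2^{-n(b+1/2-u)}$, which is summable.

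(c) Let $S$ be the right-hand side. We have $d/dz=\sqrt{2\pi}e^{x^2/2}d/dx$. With (A.1) this gives, for $i\le m$,
$$|(\chi_ng)^{(i)}|\lesssim e^{(i-s+1/2)x^2/2}(1+|x|)^m\sum_{l\le m}|f^{(l)}(x)|.$$
On the support of $\chi_n$ we have $1+x^2\asymp n$ and $e^{x^2/2}\asymp2^n/\sqrt n$. Hence $\|(\chi_ng)^{(i)}\|\lesssim(2^n/\sqrt n)^{i-s}n^{-2}S$. Applying (A.2) to the cases $i=0$ and $i=m$ gives $\|\chi_ng\|_s\lesssim n^{-2}S$. Sum over $n$. □

Let $h_j$ be the orthonormal Hermite functions on $\mathbb R$. Mehler's formula states that, for $0\le\zeta<1$,
$$\sum_j\zeta^jh_j(y)h_j(y')=\frac1{\sqrt{\pi(1-\zeta^2)}}\exp\Big\{-\frac{1+\zeta^2}{1-\zeta^2}\,\frac{y^2+y'^2}2+\frac{2\zeta yy'}{1-\zeta^2}\Big\}.\tag{A.3}$$
Put $\beta_j=h_j(0)+h_j'(0)$. Then $|\beta_j|\asymp(1+j)^{-1/4}$ for even $j$, and $|\beta_j|\asymp j^{1/4}$ for odd $j$.

For $0\le p\le u$, put $y=\sqrt{\omega_u}\,x$ and
$$\mathcal U_ug(y)=g(z)e^{(u-1/2)x^2/2},\qquad c_j^u(g)=\int\mathcal U_ug\;h_j\,dy,$$
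$$q_u=e^{-\Lambda_u},\qquad t_u(p)=\exp\operatorname{artanh}\frac{u-p}{\omega_u}.$$
We drop the index when $u=s$, so that $t(p)=q^{-\kappa_p}$. Since $\omega_u\ge u+1/2$ and
$$\|g\|^2=c\int|\mathcal U_ug|^2e^{-uy^2/\omega_u}dy,\tag{A.4}$$
each $c_j^u$ is a continuous functional on $L^2[0,1]$.

**Lemma A.2.** *Under Assumption 2.1:*

*(a) $\|Tg\|^2=c\sum_jq_u^jc_j^u(g)^2$ for all $g\in L^2$, and $q_ut_u(p)^2<1$.*

*(b) $\sum_jc_j(g^\circ)^2=\|\mathcal Ug^\circ\|_{L^2(\mathbb R)}^2\lesssim\|g\|_s^2$.*

*(c) The functions $v_j=\mathcal U^{-1}h_j$ satisfy $c_i(v_j)=\delta_{ij}$ and $\|v_j\|_s\lesssim(1+j)^{m+2}$.*

*(d) If $\mathcal Ug\in L^2(\mathbb R)$, then $|\sum_j\beta_jc_j(g)\zeta^j|\lesssim\|g\|_{L^1}$, uniformly for $\zeta$ in a compact subset of $[0,1)$.*

*Proof.* (a) We have $\|Tg\|^2=\mathbb Eg(Z)g(Z')$, where $Z$ and $Z'$ are conditionally independent copies given $W$. Their Normal scores have correlation $\rho^2$. As a quadratic form in $\mathcal U_ug$, this has the kernel
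$$c\exp\{-A(x^2+x'^2)/2+Bxx'\},\qquad A=u+\tfrac12\coth2\ell,\quad B=\frac1{2\sinh2\ell}.$$
Here $A^2-B^2=\omega_u^2$ and $A/B=\cosh\Lambda_u$. Thus $A/\omega_u=\coth\Lambda_u$ and $B/\omega_u=1/\sinh\Lambda_u$, and the kernel is a multiple of (A.3) at $\zeta=q_u$. This proves the identity when $\mathcal U_ug\in L^2(\mathbb R)$. It extends to all $g$ by density and continuity of the $c_j^u$.

With $b=u-p$, the inequality $q_ut_u(p)^2<1$ reads $2b\omega_u/(\omega_u^2+b^2)<\omega_u/A$, that is, $(A-b)^2>B^2$. This holds because $A-B=u+\frac12\tanh\ell>b$.

(b) By (A.1), $\|\mathcal Ug^\circ\|^2=c\int_0^1(g^\circ)^2e^{sx^2}dz\lesssim\|g^\circ/d^s\|^2$. Apply Lemma A.1(a).

(c) Apply Lemma A.1(c). On the span of $h_0,\dots,h_j$, differentiation and multiplication by $y$ have norm $O(\sqrt{1+j})$.

(d) Add (A.3) and its derivative in $y'$, at $y'=0$. The series equals
$$\int\mathcal Ug(y)\,\frac{1+2\zeta y/(1-\zeta^2)}{\sqrt{\pi(1-\zeta^2)}}\exp\Big\{-\frac{1+\zeta^2}{1-\zeta^2}\frac{y^2}2\Big\}dy.$$
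On the other hand, $\|g\|_{L^1}=c\int|\mathcal Ug|\exp\{-(s+\frac12)y^2/(2\omega)\}dy$, and $\omega>s+1/2$. □

**Lemma A.3.** *Let $0<\eta<1$ and $t=\exp\operatorname{artanh}\eta$.*

*(a) $\|e^{\eta y^2/2}h_j\|_{L^2(\mathbb R)}\le t^je^{o(j)}$.*

*(b) Let $f\in L^2_{\rm loc}[0,\infty)$ satisfy $f(y)=(C+o(1))y^be^{\eta y^2/2}$ as $y\to\infty$. Then $\int_0^\infty fh_j=(cC+o(1))j^{b/2-1/4}t^j$, where $c>0$ depends only on $\eta$ and $b$.*

*Proof.* We use the Plancherel–Rotach formula (Szegő (1975), Theorem 8.22.9(b)). For $y=\sqrt{2j+1}\cosh\theta$, uniformly in $\theta\in[\theta_1,\theta_2]\subset(0,\infty)$,
$$h_j(y)\sim c\,j^{-1/4}(\sinh\theta)^{-1/2}\exp\{(j+\tfrac12)(\theta-\sinh\theta\cosh\theta)\}.$$
After multiplication by $e^{\eta y^2/2}$, the exponent is $(j+\frac12)\Psi(\theta)$, where
$$\Psi(\theta)=\eta\cosh^2\theta+\theta-\sinh\theta\cosh\theta,\qquad\Psi'(\theta)=2\sinh\theta\,(\eta\cosh\theta-\sinh\theta).$$
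The function $\Psi$ has a unique, nondegenerate maximum at $\tanh\theta=\eta$, with value $\log t$. Laplace's method gives both claims for the contribution of this range, if $\theta_1$ is small and $\theta_2$ is large.

On $|y|\le\sqrt{2j+1}\cosh\theta_1$ we use $\|h_j\|=1$. The contribution is at most $\exp\{j\eta\cosh^2\theta_1+o(j)\}$. It is negligible for small $\theta_1$, since $\eta<\log t$.

The zeros of $h_j$ are symmetric and lie in $|y|<\sqrt{2j+1}$. Beyond them, $|h_j(y)|\le(2ey^2/j)^{j/2}e^{-y^2/2}$. For large $\theta_2$ this gives $e^{\eta y^2/2}|h_j|\le e^{-(1-\eta)y^2/4}$ on the remaining range, which therefore contributes $O(1)$. □

If $\varphi$ satisfies (2.2), then (A.1) and Lemma A.3(b), applied on each half-line, give
$$c_j(\varphi)=\{c(C_1+(-1)^jC_0)+o(1)\}\,j^{\nu-\gamma/2-1/4}\,t(\gamma+1/2)^j.\tag{A.5}$$
Likewise, with $t_l=t(l+1/2)>1$ for $0\le l<s-1/2$,
$$c_j(\psi_l^+)=(-1)^jc_j(\psi_l^-)\sim c\,j^{-l/2-1/4}t_l^j.\tag{A.6}$$
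The next lemma shows that such sequences cannot cancel each other.

**Lemma A.4.** *Let $j$ run through the integers of one parity. Consider finitely many sequences $u_{lj}\sim C_lj^{b_l}\sigma_l^j$, with $C_l\ne0$, $\sigma_l>1$ and distinct pairs $(\sigma_l,b_l)$. Then, as $k\to\infty$, uniformly in the real numbers $a_l$,*
$$\max_l|a_l|\sigma_l^k\le e^{o(k)}\max_{j\le k}\Big|\sum_la_lu_{lj}\Big|.$$

*Proof.* Otherwise there are $\varepsilon>0$ and a sequence of $k$ and $a_l=a_l(k)$ for which the left maximum is $1$ and the right maximum is at most $e^{-\varepsilon k}$. Pass to a subsequence on which $k^{-1}\log|a_l|\to A_l\in[-\infty,\infty)$.

The function $L(v)=\max_l(A_l+v\log\sigma_l)$ is piecewise affine, and $L(1)=0$. So there is an open interval $I\subset(1/2,1)$ on which $L>-\varepsilon/2$ and the maximum is attained only by indices with one common value $\sigma_l=\sigma$.

Let $M_k=\max_{\sigma_l=\sigma}|a_l|k^{b_l}$. Along a further subsequence, $(a_lk^{b_l}/M_k)_{\sigma_l=\sigma}$ tends to a nonzero vector $(a_l^*)$. Distinct powers are linearly independent, so $\sum a_l^*C_lv^{b_l}\ne0$ for some $v\in I$. For $j=vk+O(1)$, the terms with $\sigma_l=\sigma$ then have a sum of modulus $e^{kL(v)+o(k)}$. The other terms are exponentially smaller. This contradicts $L(v)>-\varepsilon/2$. □

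In the next two lemmas, Assumption 2.1 is in force and $k$ is defined by $q^{k+1}<\alpha\le q^k$. Thus $e^{o(k)}=\alpha^{o(1)}$.

**Lemma A.5.** *(a) For $0\le p<s$, $N(\alpha)\le\alpha^{-\kappa_p+o(1)}$ uniformly in $\|\varphi\|_p\le1$.*

*(b) Under the conditions of Theorem 2.2(b), $N(\alpha)=\alpha^{-\kappa_{\gamma+1/2}+o(1)}$.*

*Proof.* Suppose first that $|c_j(\varphi)|\le t(p)^je^{o(j)}$, and put $g=\sum_{j\le k}c_j(\varphi)v_j$. Lemma A.2(a) and (c) give
$$\|g\|_s\le t(p)^ke^{o(k)},\qquad\|T(g-\varphi)\|^2=c\sum_{j>k}q^jc_j(\varphi)^2\le q^kt(p)^{2k}e^{o(k)}.$$
Hence $N(\alpha)\le\alpha^{-\kappa_p+o(1)}$. By (A.5), this proves the upper bound in (b).

For (a), continuity of $\kappa_p$ lets us decrease $p$ slightly and assume $p-1/2\notin\mathbb Z$. Subtracting $P_p\varphi$ changes $N(\alpha)$ by $O(1)$, so we may assume $\|\varphi/d^p\|\lesssim1$. By (A.1), $\int|\mathcal U\varphi|^2e^{-\eta y^2}dy\lesssim1$ with $\eta=(s-p)/\omega$. The Cauchy–Schwarz inequality and Lemma A.3(a) give the required bound on $c_j(\varphi)$, uniformly in $\varphi$.

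For the lower bound in (b), let $g\in H^s$ and $j\le k$. By Lemma A.2(a) and (b),
$$|c_j(\varphi)-c_j(Pg)|\le|c_j(\varphi-g)|+|c_j(g^\circ)|\lesssim N_\alpha(g).$$
Choose a parity for which $C_1+(-1)^jC_0\ne0$. The sequences (A.5) and (A.6) have distinct pairs of exponents, because $\nu\ne0$ when $\gamma$ is an integer. Lemma A.4 yields $t(\gamma+1/2)^k\le e^{o(k)}N_\alpha(g)$. □

For $\varphi\in L^2$, put
$$\kappa(\varphi)=\limsup_{\alpha\to0}\frac{\log(1+N(\alpha))}{\log(1/\alpha)}.$$
By Lemma A.5(a), $\kappa(\varphi)\le\kappa_0<1/2$. The next lemma is the main step: an approximate minimizer that is small in $L^1$ can be turned into a strictly better competitor.

**Lemma A.6.** *Let $\kappa=\kappa(\varphi)>0$ and $\varepsilon>0$. There are $\eta\in(0,1)$ and $\varepsilon'>0$ with the following property. Suppose that, along a sequence $\alpha\to0$, there are functions $g\in H^s$ with*
$$N_\alpha(g)\le\alpha^{-\kappa+o(1)},\qquad\|g\|_{L^1}\le\alpha^{-\kappa+\varepsilon}.$$
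*Then $\alpha'=\alpha^{1-\eta}$ eventually satisfies $N(\alpha')\le(\alpha')^{-\kappa+\varepsilon'}$.*

*Proof.* Put $t=q^{-\kappa}$. Let $\lambda<1$ be the largest of the numbers $\sqrt q$, $1/t$ and $1/t_l$.

*Step 1: the low coefficients decay geometrically.* Let $f_{-1}=0$, $f_i=\varphi_{q^i}$ for $0\le i<k$, and $f_k=g$. Put $\Delta_i=f_i-f_{i-1}$, so that $g=\sum_{i\le k}\Delta_i$. By the definition of $\kappa$, uniformly in $i\le k$,
$$\|\Delta_i\|_s+q^{-i/2}\|T\Delta_i\|\le t^ie^{o(k)}.$$
Lemma A.2 then gives, for all $j$,
$$|c_j(\Delta_i)|\le q^{(i-j)/2}t^ie^{o(k)},\qquad|c_j(\Delta_i^\circ)|\le t^ie^{o(k)}.\tag{A.7}$$
Hence $\max_{j\le i}|c_j(P\Delta_i)|\le t^ie^{o(k)}$. Apply Lemma A.4 and (A.6) to both parities, and Lemma A.1(a) for bounded $i$. The coefficients of $P\Delta_i$ are found to satisfy
$$|a_l^\pm|\le(t/t_l)^ie^{o(k)}\le(t\lambda)^ie^{o(k)}.$$

For $j\le i$, the first of these bounds gives $|c_j(P\Delta_i)|\le t^i\lambda^{i-j}e^{o(k)}$. With the first bound in (A.7), we get $|c_j(\Delta_i^\circ)|\le t^i\lambda^{i-j}e^{o(k)}$. For $j>i$, the same inequality follows from the second bound in (A.7).

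Now sum over $i\le k$, using $t\lambda\ge1$, and also apply Lemma A.2(b) to $g$ itself. We obtain
$$\|Pg\|_s\le(t\lambda)^ke^{o(k)},\qquad|c_j(g^\circ)|\le t^k\min(1,\lambda^{k-j})e^{o(k)}.\tag{A.8}$$

*Step 2: smallness in $L^1$ spreads to the coefficients.* Fix $0<\varepsilon_1<\min\{\varepsilon\Lambda,\log(1/\lambda)\}$. Then eventually $\|g^\circ\|_{L^1}\le t^ke^{-\varepsilon_1k}$. Consider
$$F(\zeta)=(t\zeta)^{-k}\sum_j\beta_jc_j(g^\circ)\zeta^j.$$
By (A.8), $F$ is holomorphic near the closed annulus $e^{-\varepsilon_1}\le|\zeta|\le e^{-\varepsilon_1/5}$, and $|F|\le e^{o(k)}$ on it. On the segment $I=[e^{-\varepsilon_1/2},e^{-\varepsilon_1/3}]$, Lemma A.2(d) gives $|F|\lesssim e^{-\varepsilon_1k/2}$.

The open annulus with $I$ removed is connected. So the harmonic measure of $I$ in it has a positive lower bound on the circle $|\zeta|=e^{-\varepsilon_1/4}$. By the two-constants theorem (Ransford (1995), Theorem 4.3.7), $|F|\le e^{-2\varepsilon_2k+o(k)}$ on that circle, where $\varepsilon_2\in(0,\varepsilon_1/4]$ depends only on $\varepsilon_1$. Cauchy's inequality for Laurent coefficients gives
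$$|c_j(g^\circ)|\le t^ke^{-2\varepsilon_2k+o(k)}\qquad(j\le k).$$

*Step 3: the competitor.* Let $g'=Pg+\sum_{j\le k}c_j(g^\circ)v_j$. By Step 2, (A.8) and Lemma A.2, eventually
$$\|g'\|_s\le t^ke^{-\varepsilon_2k},\qquad\|T(g-g')\|^2=c\sum_{j>k}q^jc_j(g^\circ)^2\le\alpha t^{2k}e^{o(k)}.$$
Thus $\|T(g'-\varphi)\|\le\alpha^{1/2-\kappa+o(1)}$. With $\eta=\min(\varepsilon_2/\Lambda,1/2)$,
$$N_{\alpha'}(g')\le\alpha^{-\kappa+\eta/2+o(1)}=(\alpha')^{-\kappa}\alpha^{\eta(1/2-\kappa)+o(1)}.$$
Take $\varepsilon'=\eta(1/2-\kappa)/2$. □

**Proof of Theorem 2.1.** We have $\|\varphi_\alpha\|_{L^1}\le\|\varphi_\alpha\|\lesssim\|\varphi_\alpha\|_s\le N(\alpha)$. So the three upper limits lie in $[0,\kappa(\varphi)]$. Suppose that the one for $L^1$ is smaller than $\kappa=\kappa(\varphi)$. Then $\kappa>0$ and, for some $\varepsilon>0$, $\|\varphi_\alpha\|_{L^1}\le\alpha^{-\kappa+\varepsilon}$ for all small $\alpha$. Take $\eta$ from Lemma A.6, and a sequence $\alpha'\to0$ that realizes the upper limit defining $\kappa$. The lemma, applied with $\alpha=(\alpha')^{1/(1-\eta)}$ and $g=\varphi_\alpha$, gives a contradiction. □

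**Proof of Theorem 2.2.** (b) Put $\kappa=\kappa_{\gamma+1/2}$. Lemma A.5(b) gives $N(\alpha)=\alpha^{-\kappa+o(1)}$. Let $g_n$ be as in Definition 2.1. If $\|g_n\|_{L^1}\le\alpha_n^{-\kappa+\varepsilon}$ along a subsequence, Lemma A.6 contradicts this formula for $N$. The reverse bound follows from $\|g_n\|_{L^1}\lesssim N_{\alpha_n}(g_n)$.

(a) The upper bound follows from Lemma A.5(a). For a noninteger $\gamma\in(p-1/2,s-1/2)$, the function $\chi(z)z^\gamma$ is in $H^p$ by Lemma A.1(b). Apply part (b) to a multiple of it, and let $\gamma\downarrow p-1/2$. □

**Proof of Theorem 2.3.** Let $\hat N_\alpha(g)^2=\|g\|_s^2+\alpha^{-1}\|\hat Tg-\hat r\|^2$. For fixed $C$, consider the event on which $\|\hat T-T\|\le C\alpha^{1/2}$ and $\|\hat r-r\|\le C\alpha^{1/2-\kappa}$, with $\alpha=\hat\alpha$. On it, $|\hat N_\alpha(g)-N_\alpha(g)|\lesssim\|g\|_s+\alpha^{-\kappa}$ for all $g$. Both criteria dominate $\|g\|_s$, so
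$$N_\alpha(\hat\varphi_\alpha)\lesssim\hat N_\alpha(\hat\varphi_\alpha)+\alpha^{-\kappa}\le\hat N_\alpha(\varphi_\alpha)+\alpha^{-\kappa}\lesssim N(\alpha)+\alpha^{-\kappa}.$$
Definition 2.1 allows arbitrary sequences. Hence $\log\|g-\varphi\|/\log(1/\alpha)\to\kappa$ as $\alpha\to0$, uniformly over all $g$ that satisfy this bound. For large $C$, the event has probability arbitrarily close to one in the limit. □

For Theorem 3.1 we need competitors whose $L^2$ norm is controlled as well.

**Lemma A.7.** *Let Assumption 2.1 hold, let $0\le u\le s$, and put $t=t_u(0)$. For $\|\varphi\|\le1$ there are $g_k\in H^s$ such that, uniformly in $\varphi$,*
$$\|g_k\|\le t^ke^{o(k)},\qquad\|T(g_k-\varphi)\|\le(t\sqrt{q_u})^ke^{o(k)},\qquad\|g_k\|_s\le t^ke^{(s-u)k/\omega_u+o(k)}.$$
*If $u=0$, then also $g_k\to\varphi$ in $L^2$ for each $\varphi$.*

*Proof.* Fix $\varepsilon>0$ and put $y_k=(1+\varepsilon)\sqrt{2k}$. Let $\xi_k:\mathbb R\to[0,1]$ equal $1$ for $|y|\le y_k$ and $0$ for $|y|\ge y_k+1$, with derivatives bounded uniformly in $k$. Let $\Pi_k$ be the projection on the span of $h_0,\dots,h_k$.

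Formula (A.3) at $\zeta=e^{-v}$ gives $\sum_{j\le k}h_j(y)^2\lesssim\exp\{vk-y^2\tanh(v/2)\}$. Choose $v>0$ with $2(1+\varepsilon)^2\tanh(v/2)>v$ and integrate over $|y|>y_k$. This shows that $\|(1-\xi_k)\Pi_k\|\to0$. For large $k$ we can therefore solve
$$\Pi_k(\xi_kf)=\sum_{j\le k}c_j^u(\varphi)h_j$$
for $f$ in the range of $\Pi_k$, and $f$ equals the right-hand side up to a relative error $o(1)$.

By (A.4) and Lemma A.3(a), or by Bessel's inequality if $u=0$, we have $|c_j^u(\varphi)|\le t^je^{o(j)}$. So $\|f\|\le t^ke^{o(k)}$.

Put $g_k=\mathcal U_u^{-1}(\xi_kf)$. The first bound follows from (A.4). The second follows from Lemma A.2(a), since $c_j^u(g_k-\varphi)=0$ for $j\le k$. Lemma A.1(c) gives
$$\|g_k\|_s\le e^{o(k)}\exp\{(s-u)(y_k+1)^2/(2\omega_u)\}\|f\|.$$
Letting $\varepsilon$ tend to zero slowly with $k$ gives the third bound. Finally, $\mathcal U_0$ is a multiple of a unitary map onto $L^2(\mathbb R)$, and for $u=0$ we have $\xi_kf\to\mathcal U_0\varphi$. □

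**Proof of Theorem 3.1.** We omit the index $n$. Put
$$b(u)=\frac{\Lambda_u}2-\log t_u(0),\qquad b_1(u)=\log t_u(0)+\frac{s-u}{\omega_u},\qquad\vartheta(u)=\frac{b(u)}{b(u)+b_1(u)}.$$
With $k=\lfloor\log(1/\alpha)/(2b+2b_1)\rfloor$, Lemma A.7 gives, uniformly in $\|\varphi\|\le1$,
$$\|T(g_k-\varphi)\|^2+\alpha\|g_k\|_s^2\le\alpha^{\vartheta(u)+o(1)},\qquad\|g_k\|^2\le\alpha^{-\log t_u(0)/(b+b_1)+o(1)}.\tag{A.9}$$
As $u\to0$, up to terms $O(u^2)$,
$$\Lambda_u=2\ell+2u,\qquad\omega_u=\tfrac12+u\coth2\ell,\qquad\log t_u(0)=2u.$$
Hence $b(u)=\ell-u+O(u^2)$ and $b_1(u)=2s(1-2u\coth2\ell)+O(u^2)$. So $\vartheta(0)=\vartheta^*$. Since $2\coth2\ell>1/\ell$, we also have $\vartheta(u)>\vartheta^*$ for small $u>0$.

(a) By the subsequence criterion, we may assume that $\|\hat r-r\|^2+\|\hat T-T\|^2=o(\mu)$ almost surely. Take $u=0$, rescaling $g_k$ if $\|\varphi\|>1$. By (A.9) and $g_k\to\varphi$, the criterion (3.1) at $g_k$ is $\mu(\|\varphi\|^2+o(1))$.

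Therefore the minimizer $\hat\varphi$ satisfies $\limsup\|\hat\varphi\|\le\|\varphi\|$ and $\|\hat T\hat\varphi-\hat r\|\to0$, whence $T\hat\varphi\to T\varphi$. As $T$ is injective, $\hat\varphi\to\varphi$ weakly. The bound on the norms makes the convergence strong.

(b) Take $u>0$ small in (A.9). Since $\mu\le\alpha^\vartheta$, there is $\vartheta'>\vartheta^*$ such that the minimum of the population criterion is eventually at most $\alpha^{\vartheta'}$, for all $\|\varphi\|\le1$. Now put $k=\log(1/\alpha)/(2\ell+4s)$. Then, for some $\varepsilon\in(0,1/3)$, the minimizer $g=\varphi_{\alpha,\mu}$ satisfies
$$\|T(g-\varphi)\|\le e^{-(\ell+\varepsilon)k},\qquad\|g\|_s\le e^{2s(1-3\varepsilon)k}.\tag{A.10}$$

Apply this to $\varphi(z)=\exp(\sigma x-\sigma^2)$ with $\sigma=\sqrt{(1-\varepsilon)k}$. This function has norm one. Its squared coefficients in the eigenbasis of $T$ form the Poisson law with mean $\sigma^2$. Under the measure $\varphi^2dz$, the variable $x$ is $N(2\sigma,1)$.

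Let $Q$ be the projection on the eigenfunctions of degree at most $k$, and put $x_0=2\sqrt{(1-2\varepsilon)k}$. Chernoff's bounds give
$$\|\varphi-Q\varphi\|+\|\varphi1_{\{x\le x_0\}}\|\lesssim e^{-ck}.$$
By (A.10), $|\langle\varphi-g,Q\varphi\rangle|\le e^{\ell k}\|T(\varphi-g)\|\le e^{-\varepsilon k}$. With $v=\min(s,1/4)$, Lemma A.1(a), (A.1), (A.2) and (A.10) give
$$\|g1_{\{x>x_0\}}\|\lesssim e^{-vx_0^2/2}\|g\|_v\lesssim e^{-2v\varepsilon k}(1+\|g\|).$$
Combining these bounds,
$$1=\langle\varphi-g,Q\varphi\rangle+\langle\varphi-g,\varphi-Q\varphi\rangle+\langle g,\varphi\rangle\lesssim(1+\|g\|)e^{-ck}.$$
So the bounded linear map $\varphi\mapsto\varphi_{\alpha,\mu}$ on $L^2$ eventually has norm at least $\alpha^{-c'}$, for some $c'>0$. Apply the uniform boundedness principle to these maps multiplied by $\alpha^{c'/2}$. □

**Proof of Theorem 4.1.** Let $Mg(\lambda)=\int_0^1g(z)z^{\lambda-1}dz$ and
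$$F_g(\lambda)=(1-\tau)Mg(1)+\tau\lambda Mg(\lambda),$$
so that $Tg(w)=F_g(\lambda(w))$. If $Tg=0$, then $F_g$ vanishes on $D_0$ by analyticity. Its value at $1$ gives $Mg(1)=0$. Hence $Mg=0$ and $g=0$.

By Lemma A.1(b), we may take $\varphi(z)=z^\gamma(1-z^{s+1})^{m+1}$. Then
$$M\varphi(\lambda)=c\prod_{i=0}^{m+1}\{\lambda+\gamma+i(s+1)\}^{-1},$$
whose only pole in $D_{s+1}$ is $-\gamma$. Put $\kappa=\varpi_s(-\gamma)/2$. The maximum principle gives $\varpi_u(\lambda)\le2(\operatorname{Re}\lambda-1/2+u)$, and therefore
$$0\le\varpi_u-\varpi_v\le2(u-v)\quad\text{on }D_v,\qquad0\le v<u.\tag{A.11}$$

*Upper bound.* Fix $s<v<u<s+1$. Let $\zeta$ map $D_u\setminus E$ conformally onto an annulus $1<|\zeta|<R$, with $E$ corresponding to the unit circle and $\zeta(\lambda_2)=1$. Then $|\zeta|=R^{1-\varpi_u}$ and $\zeta(\bar\lambda)=\overline{\zeta(\lambda)}$. The boundary values on the two sides of $E$ are thus reciprocal, so $\zeta^k+\zeta^{-k}$ extends holomorphically to $D_u$. Define
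$$B_k(\lambda)=(\zeta^k+\zeta^{-k})\frac{\lambda-1}{\lambda+s+2},\qquad G=\Big(1-\frac{B_k}{B_k(-\gamma)}\Big)M\varphi.$$

With $h=\varpi_u(-\gamma)$, we have $|B_k(-\gamma)|\asymp R^{k(1-h)}$. The function $G$ is holomorphic in $D_u$, and $|G(\lambda)|\lesssim R^{kh}(1+|\lambda|)^{-m-2}$ on $\overline{D_v}$. Its inverse Mellin transform
$$g(z)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1/2-v}G(\lambda)z^{-\lambda}d\lambda$$
is real and of class $C^m(0,\infty)$, with $|g^{(i)}(z)|\lesssim R^{kh}z^{v-1/2-i}$ for $i\le m$. Moving the contour to the right shows that $g=0$ on $[1,\infty)$. So $|g^{(i)}(z)|\lesssim R^{kh}(1-z)^{m-i}$ near $1$, and $Mg=G$.

Lemma A.1(b) now gives $\|g\|_s\lesssim R^{kh}$. Since $B_k(1)=0$ and $|B_k|\lesssim1$ on $E$, we also have $\|T(g-\varphi)\|\lesssim R^{-k(1-h)}$. Choosing $R^{-2k}\asymp\alpha$ yields $N(\alpha)\lesssim\alpha^{-h/2}$. Let $u\downarrow s$ and use (A.11) to get $N(\alpha)\le\alpha^{-\kappa+o(1)}$.

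*Lower bound.* Suppose that, along a sequence $\alpha\to0$, we have $N_\alpha(g)\le\alpha^{-\kappa+o(1)}$ and $\|g\|_{L^1}\le\alpha^{-\kappa+\varepsilon}$, with $0<\varepsilon<\kappa$.

By Lemma A.1(a), $Mg^\circ$ is holomorphic in $D_s$, and $|Mg^\circ|\lesssim\|g\|_s$ on $\overline{D_u}$ for each $u<s$. The functions $M\psi_l^+$ and $(\lambda+l)M\psi_l^-=-\int\chi'(z)z^{\lambda+l}dz$ are holomorphic and bounded in $D_s$. Hence
$$K(\lambda)=F_{g-\varphi}(\lambda)\,\frac{(\lambda+\gamma)\prod_{0\le l<s-1/2}(\lambda+l)}{(\lambda+s+2)^{m+2}}$$
is holomorphic in $D_s$, and $|K|\le\alpha^{-\kappa+o(1)}$ on $\overline{D_u}$. Since $\gamma$ is not an integer, $K(-\gamma)$ is a nonzero constant that does not depend on $g$.

On $E$ we have $\|K\|_{L^2(E)}\lesssim\|T(g-\varphi)\|\le\alpha^{1/2-\kappa+o(1)}$. By Cauchy's inequalities, each derivative of $K$ is at most $\alpha^{-\kappa+o(1)}$ there. The Gagliardo–Nirenberg inequality
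$$\sup_E|K|\lesssim\|K\|_{L^2(E)}^{1-1/(2n)}\|K\|_{W^{n,2}(E)}^{1/(2n)},$$
with $n$ arbitrarily large, gives $\sup_E|K|\le\alpha^{1/2-\kappa+o(1)}$.

Since $E$ is bounded, $\varpi_s$ tends to zero at infinity. Fix a real segment $I$ to the right of $E$ on which $\varpi_s\le\varepsilon$. On $I$ we have $|K|\lesssim\|g-\varphi\|_{L^1}\lesssim\alpha^{-\kappa+\varepsilon}$.

For $\gamma+1/2<u<s$, the function
$$\frac{\log|K|}{\log(1/\alpha)}-\kappa+\frac{\varpi_u}2$$
is subharmonic and bounded above in $D_u\setminus(E\cup I)$. It is at most $o(1)$ on $\partial D_u\cup E$, and at most $-\varepsilon/2+o(1)$ on $I$. Let $\varpi_u'>0$ be the harmonic measure of $I$ in this domain at $-\gamma$. Apply the maximum principle at $-\gamma$, let $\alpha\to0$, and use (A.11). This gives
$$-(s-u)\le\tfrac12\varpi_u(-\gamma)-\kappa\le-\tfrac12\varepsilon\varpi_u'.$$
Since $\varpi_u'$ increases with $u$, this is impossible for $u$ close to $s$.

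So every sequence with $N_\alpha(g)\le\alpha^{-\kappa+o(1)}$ has $\|g\|_{L^1}=\alpha^{-\kappa+o(1)}$. Applied to $g=\varphi_\alpha$, this also gives $N(\alpha)=\alpha^{-\kappa+o(1)}$. □
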